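# Sharp limits on the passage from (physics-informed) neural networks to operator learning

Claude

*Autonomous unpublished manuscript*

## Abstract

De Ryck and Mishra proposed to derive size bounds for DeepONets and Fourier neural operators (FNOs) from two properties of a PDE: each solution is well approximated by a small network, and the dependence on the data is Lipschitz. We determine what these properties imply. For $C^r$ data in dimension $d$, the optimal generic size at accuracy $\varepsilon$ is $\exp(\Theta(\varepsilon^{-d/r}))$, and it is attained by a local evolution equation with $C^\infty$ coefficients. Their polynomial bound is therefore false as stated. We then show that stability and efficient physics-informed neural networks (PINNs) do not suffice either. We construct a semilinear system on the circle for which the residual controls the error and every input in the unit ball of $C^r$ has a PINN of polynomial size, while every neural operator needs size $\exp(\varepsilon^{-s})$ for all $s<1/(r+1)$.

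## 1 Introduction

Neural networks are used for partial differential equations (PDEs) in two ways. A single solution can be represented by a network, which in the case of *PINNs* [20] is trained on the residual of the equation. Alternatively, the map from data to solutions can be represented by a *DeepONet* [18] or an *FNO* [17]. In both cases the approximation is called *efficient* if the size needed for accuracy $\varepsilon$ is polynomial in $1/\varepsilon$.

Efficiency is much easier to prove for a single solution, so one would like a principle that carries it over to the operator. De Ryck and Mishra formulated such a principle [9, Theorem 3.7 and Corollary 3.8]. It takes fixed-time networks that depend on the data in a Lipschitz way, and returns an FNO that is larger only by the number of grid points. Their flowchart also links PINNs to physics-informed operator learning.

General Lipschitz operators, on the other hand, require exponential size [13, 16]. The operators behind these lower bounds are defined abstractly. This leaves open whether the principle is valid for local differential equations whose trajectories are all easy to approximate.

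We show that it is not, and we find the optimal replacement. The hypotheses of [9] give DeepONets of size $\exp(C\varepsilon^{-d/r})$ (Theorem 3.2), and a PDE with smooth coefficients requires this size (Theorem 4.1). That PDE is stable with respect to its initial data, as [9] demands, but not with respect to perturbations at later times. Our second example (Theorem 4.3) is stable in this stronger sense too. Its solutions have efficient PINNs, and its solution operator is still exponentially hard. Complete proofs are in the supplementary material (**SM**).

## 2 Preliminaries

### 2.1 Setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $r\in\mathbb N$. As in [9], the unknown $u:[0,T]\times\mathbb T^d\to\mathbb R^m$ may have several components. We consider

$$\mathcal L(u):=\partial_tu-\mathcal A(t)u-F(t,x,u)=0,\qquad u(0)=u_0. \tag{2.1}$$

Here $F$ acts pointwise, and $\mathcal A(t)$ is a linear differential operator whose coefficients are smooth functions of $t$ alone. A complex component counts as two real ones. The solution operator is $\mathcal G(u_0)=u(T)$.

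We write $K_r$ for the unit ball of $C^r(\mathbb T^d;\mathbb R)$ and identify $v\in K_r$ with the datum $(v,0,\dots,0)$. The errors $\mathcal E_\infty(\mathcal G_\theta)$ and $\mathcal E_\mu(\mathcal G_\theta)$ are the supremum over $K_r$ and the $L^2(\mu)$-norm of $v\mapsto\|\mathcal G(v)-\mathcal G_\theta(v)\|_{L^2}$.

### 2.2 Architectures and their size

**PINNs.** For $d=1$, the loss of a function $w$ on $[0,T]\times[0,1]$ is

$$\mathcal J_v(w)=\|\mathcal L(w)\|_{L^2}+\|w(0)-v\|_{L^2}+\sum_{j=0}^1\sup_t|\partial_x^jw(t,1)-\partial_x^jw(t,0)|.$$

**Operator learning.** A *circuit of size $S$* computes real numbers $z_l=\rho_l(A_l)B_l$ for $l=1,\dots,S$ and returns $z_S$. Each $\rho_l$ is the identity, tanh or ReLU, and $A_l,B_l$ are arbitrary affine functions of $(v,z_1,\dots,z_{l-1})$. Adapting [16, Definition 2.10], we say that $\mathcal G_\theta$ has *size at most $S$* if, for every $x$, each real component of $v\mapsto\mathcal G_\theta(v)(x)$ is computed by such a circuit.

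Thus depth and weights are unrestricted, and linear encoders and trunk nets are free. A DeepONet with $S$ branch neurons has size at most $S+1$. So does a discretized FNO with $S$ neurons, counted over all layers and grid points.

## 3 General results

We study the two arrows marked *C* in Figure 1 of [9]. Table 1 summarizes the outcome.

| Known for each solution | Target | Size |
|---|---|---|
| Efficient fixed-time networks, Lipschitz in the data | DeepONet or FNO | At least $\exp(c\varepsilon^{-d/r})$ in the worst case; this order is achieved by DeepONets |
| Efficient PINNs, residual controls the error | (Physics-informed) DeepONet or FNO | At least $\exp(\varepsilon^{-s})$ in the worst case, for $d=1$ and $s<1/(r+1)$ |

*Table 1: The cost of passing from solutions to the solution operator.*

The following is Assumptions 3.1 and 3.6 of [9] in their most favourable $L^2$ form, with Sobolev and stability constants that do not grow as $\varepsilon\to0$.

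**Assumption 3.1.** For every ball $\mathcal X\subset C^r(\mathbb T^d;\mathbb R^m)$ there is $C>0$ with the following property. For $\varepsilon\in(0,1)$, $u_0\in\mathcal X$ and $t\in[0,T]$ there is a tanh network $\mathcal U^\varepsilon(u_0,t)$ of depth at most $C$ and width at most $C\varepsilon^{-C}$ such that

$$\|\mathcal U^\varepsilon(u_0,t)-u(t)\|_{L^2}\le\varepsilon,\qquad\|\mathcal U^\varepsilon(u_0,t)\|_{H^r}\le C,$$
$$\|\mathcal U^\varepsilon(u_0,T)-\mathcal U^\varepsilon(u_0',T)\|_{L^2}\le C\|u_0-u_0'\|_{L^2}.$$

### 3.1 An upper estimate for operator learning

**Theorem 3.2.** *Under Assumption 3.1, for every $\varepsilon\in(0,1)$ there is a tanh DeepONet with at most $\exp(C\varepsilon^{-d/r})$ neurons whose $L^2$-error is at most $\varepsilon$ on all of $\mathcal X$.*

*Proof sketch* (**SM** B.1). The trunk nets are the networks $\mathcal U^\varepsilon(v_i,T)$, where $v_i$ runs through an $\varepsilon$-net of $\mathcal X$. The branch net is a partition of unity. ∎

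### 3.2 A lower estimate for operator learning

**Theorem 3.3.** *Let $v_1,\dots,v_M$ lie in an affine space of dimension $D$. There is $\sigma\in\{0,1\}^M$, depending only on these inputs, with the following property. Suppose that one component of $\mathcal G(v_i)$ equals $(a+\Delta\sigma_i)\omega(x)$ for all $i$, where $a\in\mathbb R$, $\Delta>0$ and $|\omega|\equiv1$. If*

$$\Big(\frac1M\sum_i\|\mathcal G(v_i)-\mathcal G_\theta(v_i)\|_{L^2}^2\Big)^{1/2}\le\frac\Delta7,$$

*then $\mathcal G_\theta$ has size at least $cM^{1/8}-D$, where $c>0$ is an absolute constant.*

*Proof sketch* (**SM** B.2). A VC-dimension bound shows that small circuits produce too few sign patterns. ∎

We call $\sigma$ a *hard table*. Both theorems rest on standard arguments. The main work is to make a local equation look up such a table while each of its solutions remains simple.

## 4 Applications

### 4.1 Fixed-time networks do not yield efficient operator learning

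**Theorem 4.1.** *Let $d,r\in\mathbb N$. There are a system (2.1) of order $2d$ with $F\in C^\infty$, and a probability measure $\mu$ on $K_r$, such that:*

1. *Every $u_0\in C^r(\mathbb T^d;\mathbb R^m)$ has a unique continuous distributional solution. On balls of $C^r$, the map $u_0\mapsto u(t)$ is bounded in $C^r$ and Lipschitz in $L^2$, uniformly in $t$. The operator $\mathcal G$ is globally Lipschitz in $L^2$.*
2. *Assumption 3.1 holds with one hidden layer of width $O(\varepsilon^{-(d+1)/r})$.*
3. *For small $\varepsilon$, the bound $\mathcal E_\infty(\mathcal G_\theta)\le\varepsilon$ requires size at least $\exp(c\varepsilon^{-d/r})$. For every $s<d/r$ and small $\varepsilon$, the bound $\mathcal E_\mu(\mathcal G_\theta)\le\varepsilon$ requires size at least $\exp(\varepsilon^{-s})$.*

*Proof sketch* (**SM** C). Transport around the torus compares the input with exponentially many templates. This is done at amplitudes so small that the coefficients stay smooth. One component is damped by diffusion beforehand. Reversing that diffusion at the end restores the component and amplifies the result. ∎

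**Corollary 4.2.** *The bound of Theorem 3.2 is optimal up to the constant $C$. Theorem 3.7 and Corollary 3.8 of [9] do not hold as stated.*

*Proof.* The first claim is part 3. By parts 1 and 2, the cited results apply with $p=2$ and $N\sim\varepsilon^{-1/r}$. They would give error $O(\varepsilon)$ with bounded depth and width $O(\varepsilon^{-(2d+1)/r})$, contradicting part 3. ∎

The gap is in Step 3 of the proof of [9, Theorem 3.7]. The hypothesis bounds the size of $x\mapsto\mathcal U^\varepsilon(v,T)(x)$, whereas an FNO must compute $v\mapsto\mathcal U^\varepsilon(v,T)(x)$. In the Allen–Cahn application of [9], the latter map is an explicit numerical scheme, and our examples do not contradict efficiency there.

### 4.2 PINNs do not yield efficient physics-informed operator learning

**Theorem 4.3.** *Let $d=1$ and $r\in\mathbb N$. There are a second-order system (2.1), with $\mathcal A(t)$ skew-adjoint and $F$ measurable and uniformly Lipschitz in $u$, and a probability measure $\mu$ on $K_r$, such that:*

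1. *The system is well posed in $L^2$ from every initial time. If $u$ is the solution with datum $v$, then every $w\in C^2([0,T]\times\mathbb T)$ satisfies $\sup_t\|w(t)-u(t)\|_{L^2}\le C\mathcal J_v(w)$.*
2. *For every $v\in K_r$ and $\varepsilon\in(0,1)$ there is a tanh network $u_\theta$ with at most $C\varepsilon^{-C}$ neurons such that*
$$\mathcal J_v(u_\theta)+\sup_t\|u_\theta(t)-u(t)\|_{L^2}\le\varepsilon.$$
3. *For every $v\in K_r$, the difference $\mathcal G(v)-v$ is constant in $x$. Nevertheless, for every $s<1/(r+1)$ and small $\varepsilon$, the bound $\mathcal E_\mu(\mathcal G_\theta)\le\varepsilon$ requires size at least $\exp(\varepsilon^{-s})$.*

*Proof sketch* (**SM** D). The equation reads $n$ bits from $v$ and creates a wave whose frequency shift has these binary digits. A Schrödinger flow focuses the wave exactly into one of $2^n$ cells. A bounded potential stores one table entry per cell. Each solution meets a single entry and is close to an explicit sum of Gaussians and trigonometric terms, which gives the PINN. The operator, however, determines all $2^n$ entries. ∎

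Parts 1 and 3, applied at time $T$, give the following.

**Corollary 4.4.** *For this system, every space-time neural operator with periodic $C^2$ outputs and $\int\mathcal J_v(\mathcal G_\theta(v))^2\,d\mu(v)\le\varepsilon^2$ has size at least $\exp(\varepsilon^{-s})$, for every $s<1/(r+1)$ and small $\varepsilon$.*

## 5 Related work and discussion

Exponential bounds for general classes of functionals go back to Mhaskar and Hahm [19]. The closest earlier results are those of Lanthaler and Stuart [16] on the curse of parametric complexity, and the information-theoretic bounds of Lanthaler [13]. They already exclude a polynomial bound based on Lipschitz continuity alone. They do not provide a differential equation, and so say nothing about trajectories or PINNs. The lower bounds for PDE solution operators in [15, 21] are algebraic. Polynomial upper bounds are available when a stable numerical method can be emulated [7, 12, 14, 21]. Our results show that approximability of the individual solutions cannot replace such a method.

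Several of our tools are borrowed. The use of VC dimension for approximation lower bounds follows [23]. Computing with registers of unknown initial content is due to Ben-Or and Cleve [2], and erasing intermediate results by reversal to Bennett [3]. The exact focusing is the Talbot effect [5]. Turning phases into an address by a Fourier transform is the idea of Bernstein and Vazirani [4].

Both examples are purpose-built systems with time-dependent coefficients, and their tables come from a counting argument. The first ends with a backward parabolic phase, so it is well posed from time zero but not from all later times. The second has coefficients that are discontinuous in $x$, and its PINNs are deep with unrestricted weights. For FNOs we count neurons on the grid, not shared parameters.

For the stable system, a gap remains between the lower exponent $1/(r+1)$ and the upper exponent $1/r$ given by the proof of Theorem 3.2. We also do not know whether a stable equation with constant principal part can exhibit the same separation.

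## References

1. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
2. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
3. C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
4. E. Bernstein, U. Vazirani. Quantum complexity theory. *SIAM J. Comput.* 26, 1997.
5. M. Berry, S. Klein. Integer, fractional and fractal Talbot effects. *J. Mod. Opt.* 43, 1996.
6. G. Beylkin, L. Monzón. On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.* 19, 2005.
7. N. Chandramoorthy, D. Sanz-Alonso, N. Waniorek. From spectral methods to sample complexity bounds for Fourier neural operators. arXiv:2607.00320.
8. T. De Ryck, S. Lanthaler, S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks* 143, 2021.
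9. T. De Ryck, S. Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. *NeurIPS*, 2022.
10. M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.* 54, 1997.
11. A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
12. N. Kovachki, S. Lanthaler, S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR* 22, 2021.
13. S. Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794.
14. S. Lanthaler, S. Mishra, G. Karniadakis. Error estimates for DeepONets. *Trans. Math. Appl.* 6, 2022.
15. S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. *ICLR*, 2023.
16. S. Lanthaler, A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
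17. Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
18. L. Lu et al. Learning nonlinear operators via DeepONet. *Nat. Mach. Intell.* 3, 2021.
19. H. Mhaskar, N. Hahm. Neural networks for functional approximation and system identification. *Neural Comput.* 9, 1997.
20. M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
21. H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.
22. L. N. Trefethen, J. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.* 56, 2014.
23. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

# Supplementary material

## A Notation and preliminaries

We write $\mathrm e(y)=e^{2\pi iy}$, $\{y\}$ for the fractional part, and $\|v\|_{C^r}=\max_{|\alpha|\le r}\|D^\alpha v\|_\infty$. Constants $c,C$ may depend on $d$, $r$, fixed auxiliary functions and the radius of the ball of data. A function $f:\mathbb R\to\mathbb R$ is *Gevrey* if $\|f^{(k)}\|_\infty\le C^{k+1}k!^2$ for all $k$. This class contains cutoff functions.

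### A.1 Results from the literature

**(F1)** [8, Lemma 3.2 and Corollary 3.7]. On compact sets and for every $k$, a univariate polynomial of degree $J\ge1$ is a $C^k$-limit of shallow tanh networks of width $O(J)$. The product of two numbers is such a limit with width 4.

**(F2)** [11]. A bounded subset of $C^r(\mathbb T^d;\mathbb R^m)$ contains an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-d/r})$ points.

**(F3)** [10], [1, Theorem 8.14]. A family of binary classifiers with $W$ real parameters, computed by $W'$ arithmetic operations, exponentials and comparisons, has VC dimension $O(W^2W'^2)$.

**(F4)** [22, Theorem 5.1]. Let $f$ be analytic and decay uniformly in the strip $|\operatorname{Im}y|<a$, with $L^1$-norm at most $B$ on each horizontal line. Then the trapezoidal rule with step $h$ computes $\int_{\mathbb R}f$ with error at most $2B/(e^{2\pi a/h}-1)$.

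### A.2 Test inputs

Fix $\phi\in C_c^\infty((0,1)^d;[0,1])$ with $\phi=1$ on $[\frac14,\frac34]^d$, and let $c_0=\min(\frac18,\|\phi\|_{C^r}^{-1})$. At *level* $\nu\ge1$ put

$$n=2^\nu,\qquad\delta_\nu=c_0n^{-r},\qquad\kappa_\nu=\frac1{\nu(\nu+1)},$$
$$v_{\nu,b}(x)=\frac1n+\delta_\nu\sum_{j\in\{0,\dots,n-1\}^d}b_j\,\phi(nx-j),\qquad b\in\{0,1\}^{n^d}.$$

These functions belong to $K_r$, take values in $[\frac1n,\frac9{8n}]$, and lie in an affine space of dimension $n^d$.

Given a set of test inputs at each level, let $\mu$ be the mixture, with weights $\kappa_\nu$, of the uniform distributions on these sets. If $\mathcal E_\mu\le\varepsilon$, then the root mean square error at level $\nu$ is at most $\varepsilon/\sqrt{\kappa_\nu}$.

### A.3 Neural network approximation of explicit formulas

**Lemma A.1.** *Let $P\ge2$. Suppose $w:[0,3]\times[0,1]\to\mathbb C$ is obtained from $t$, $x$ and constants by at most $P$ of the following operations:*

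- *sum, product and exponential;*
- *$z\mapsto z^{-1/2}$, applied to values with $|z|\ge2^{-P}$ and $|\arg z|\le\pi/4$;*
- *one of finitely many fixed Gevrey functions, applied to an affine function of $t$ with values in $[-P,P]$.*

*If all constants and intermediate results are bounded by $2^P$, then a tanh network with $CP^C$ neurons approximates $w$ within $2^{-P}$ in $C^2$.*

*Proof.* On the $2^{-P-3}$-neighbourhood of its arguments, each operation has derivatives up to order three bounded by $2^{CP}$. By the chain rule, all intermediate results have $C^2$-norm at most $2^{CP^2}$. Replace each operation by one within $2^{-Q}$ in $C^2$ on that neighbourhood. An input error $E\le2^{-P-3}$ in $C^2$ then becomes at most $2^{CP^2}(E+2^{-Q})$. Hence $Q=CP^3$ gives a final error below $2^{-P-3}$.

Each replacement can be made with $Q^C$ sums and products, as follows.

- For $|z|\le2^{CQ}$ and $\operatorname{Re}z\le CQ$, replace $e^z$ by $(1+2^{-l}z)^{2^l}$. This takes $l$ squarings and has relative error $O(2^{-l}|z|^2)$, so $l=O(Q)$ suffices.
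- For the root, use $z^{-1/2}=\pi^{-1/2}\int_{\mathbb R}\exp(-ze^y+y/2)\,dy$, in the manner of [6]. For $|\arg z|\le\pi/3$ and $|z|\ge2^{-P-1}$, (F4) applies with $a=\pi/8$ and $B=C2^{P/2}$. Step $c/Q$ and truncation to $|y|\le CQ$ leave $O(Q^2)$ exponentials of the preceding kind.
- Multiply a Gevrey function by a Gevrey cutoff and expand it in a Fourier series of period $O(P)$. Repeated integration by parts bounds the $k$th coefficient by $C\exp(-c\sqrt{|k|/P})$. So $O(PQ^2)$ exponentials suffice.

In the first two cases Cauchy's estimates control the derivatives. Finally, apply (F1) to the products, and to the identity maps that carry values between layers. Their size does not depend on their accuracy. ∎

## B Additional material for Section 3

### B.1 Proof of Theorem 3.2

**Step 1: construction.** Let $v_1,\dots,v_p$ be the net from (F2). Let $l(v)$ run through the values of the components of $v$ on a grid of spacing at most $\varepsilon$ with $O(\varepsilon^{-d})$ points. Define

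$$m_i(v)=\Big(1-\frac1\varepsilon\sum_l\big(|l(v)-l(v_i)|-\varepsilon\big)_+\Big)_+,\qquad\beta_i=\min\Big(1,\sum_{j\le i}m_j\Big)-\min\Big(1,\sum_{j<i}m_j\Big),$$

and set $\mathcal G_\theta(v)=\sum_i\beta_i(v)\,\mathcal U^\varepsilon(v_i,T)$.

**Step 2: error estimate.** Some $m_i(v)$ equals 1, so the $\beta_i(v)$ are nonnegative with sum 1. If $\beta_i(v)>0$, then $v$ and $v_i$ differ by less than $2\varepsilon$ on the grid, and hence by at most $C\varepsilon$ everywhere. Assumption 3.1 then gives $\|\mathcal U^\varepsilon(v_i,T)-\mathcal G(v)\|_{L^2}\le C\varepsilon$. The same bound holds for the convex combination.

**Step 3: size estimate.** The branch net is a ReLU network with three hidden layers and $O(p\varepsilon^{-d})$ neurons. Its intermediate values and Lipschitz constants are polynomial in $p/\varepsilon$, and the trunk nets are bounded in $L^2$. By Jackson's theorem and (F1), each ReLU can be replaced by polynomially many tanh neurons at an additional total error $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

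### B.2 Proof of Theorem 3.3

On the affine space, each affine functional of $v$ is described by $D+1$ numbers. Write each $\rho_l$ as a linear combination of the three activations. All circuits of size at most $S$ are then instances of one program with $O((S+D)^2)$ parameters and operations. By (F3), the classifiers obtained by thresholding at $1/2$ have VC dimension at most $C_1(S+D)^8$.

Let $S_0$ be the largest positive integer with $C_1(S_0+D)^8\le M/10$. If there is none, the claim is trivial. By Sauer's lemma, circuits of size at most $S_0$ give at most

$$\sum_{j\le M/10}\binom Mj\le2^{0.47M}$$

patterns on $v_1,\dots,v_M$. The same sum counts the points of a Hamming ball of radius $M/10$. Since $2^{0.94M}<2^M$, some $\sigma$ differs from every such pattern in more than $M/10$ places.

Now let $\mathcal G_\theta$ have size $S$ and the stated error. At some point $x$, its mean square error over the $v_i$ is at most $\Delta^2/49$. Take the relevant component at $x$, multiply by $\overline{\omega(x)}$, take the real part, subtract $a$ and divide by $\Delta$. This gives a circuit of size $2S+1$ with mean square distance at most $1/49$ from $\sigma$. Its pattern differs from $\sigma$ in at most $4M/49<M/10$ places. Therefore $2S+1>S_0$, which proves the claim. ∎

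## C Additional material for Section 4.1

### C.1 Auxiliary results

Write $u=(u_a,\hat u)$, where $u_a$ is one component. The notation $u_a\mathrel{+}=f$ denotes the map that adds $f$ to $u_a$ and leaves $\hat u$ unchanged. For smooth $f$ and $G$, consider the *shear* and the *sweep*

$$u_a(x)\mathrel{+}=f(x,\hat u(x)),\qquad u_a(x)\mathrel{+}=\int_{\mathbb T}G\big(x,y,\hat u(x[l\to y])\big)\,dy,$$

where $x[l\to y]$ is $x$ with its $l$th coordinate replaced by $y$.

Let $\vartheta$ increase smoothly from 0 to 1 inside $(0,1)$. The shear is the time-one map of $\partial_t\hat u=0$, $\partial_tu_a=\vartheta'f$. The sweep is the time-one map of

$$\partial_t\hat u=\vartheta'\,\partial_{x_l}\hat u,\qquad\partial_tu_a=\vartheta'\,G(x,x_l+\vartheta,\hat u).$$

Call a finite composition of shears and sweeps *admissible*. Running the factors on consecutive time intervals realizes it by a smooth system (2.1). By the explicit formulas, on balls of $C^r$ this flow is bounded in $C^r$ and Lipschitz in $L^2$ at all times. Inverses of admissible maps are admissible, since one can change the signs of $f$ and $G$.

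**Lemma C.1.** *Let $X:u_b\mathrel{+}=f$ and $Y:u_a\mathrel{+}=Lu_b$ be admissible, where $a\ne b$. Assume that the function $f$ and the linear operator $L$ depend only on components other than $u_a,u_b$. Then $u_a\mathrel{+}=Lf$ is admissible.*

*Proof.* Apply $X,Y,X^{-1},Y^{-1}$ in this order. The component $u_b$ is restored, and $u_a$ changes by $L(u_b+f)-Lu_b$. ∎

### C.2 Proof of Theorem 4.1

**Step 1: the target operator.** At level $\nu$ put $N=n^d$. By greedy selection and Hoeffding's inequality, there are at least $e^{N/8}$ words $b\in\{0,1\}^N$ with pairwise Hamming distance at least $N/4$. Index these words, over all levels, by $i=(\nu,b)$, and write $v_i,n_i,N_i,\delta_i$ for the associated quantities. At each level choose a hard table $(\sigma_i)$ from Theorem 3.3.

Two distinct templates $v_i,v_{i'}$ differ by at least $\max(\delta_i,\delta_{i'})$ on a set of measure at least $\theta=2^{-d-2}$. Within a level this follows from the Hamming distance. Across levels it follows from the ranges in A.2.

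Fix $\psi\in C^\infty(\mathbb R;[0,1])$ with $\psi(0)=0$ and $\psi(y)=1$ for $|y|\ge1/2$. Put

$$E_i(v)=\int_{\mathbb T^d}\psi\Big(\frac{v-v_i}{\delta_i}\Big)dx.$$

Then $E_i(v)+E_{i'}(v)\ge\theta$ whenever $i\ne i'$.

Choose a real even $\chi_1\in C_c^\infty(-\theta/4,\theta/4)$ with $\|\chi_1\|_{L^2}=1$, and let $\chi=\chi_1*\chi_1$. Thus $\chi(0)=1$ and $\chi(y)=\int\hat\chi_1(\xi)^2\mathrm e(\xi y)\,d\xi$. Define

$$\Lambda(v)(x)=\sum_i\sigma_i\delta_i\,\chi(E_i(v))\,\mathrm e(n_ix_1).$$

For each $v$ at most one term is nonzero, so $\|\Lambda(v)\|_{C^r}\le C$. Each term is Lipschitz from $L^1$ to $L^\infty$ with constant $\|\chi'\|_\infty\|\psi'\|_\infty$. Any two inputs involve at most two terms, so $\Lambda$ is globally Lipschitz in $L^2$. Moreover,

$$\Lambda(v_i)=\sigma_i\delta_i\,\mathrm e(n_ix_1). \tag{C.1}$$

We use real components $v,p$ and complex components $z,w$, and construct an equation with

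$$\mathcal G(v,p,z,w)=(v,p,z,w+\Lambda(v)). \tag{C.2}$$

**Step 2: construction.** Choose disjoint intervals $I_i\subset(0,1)$ of length $\ell_i=8^{-N_i}$. This is possible because $\sum_\nu4^{-N}<1$. Let $y_i$ be the centre of $I_i$ and $J_i$ its open middle third. Let $\phi_i\in C_c^\infty(I_i)$ be a rescaled fixed cutoff with $\phi_i=1$ on $J_i$. The map $\xi_i(y)=\tan(3\pi(y-y_i)/\ell_i)$ sends $J_i$ onto $\mathbb R$. Set

$$a_i=e^{-N_i^{4/3}},\qquad a_i'=e^{-N_i^{5/3}},\qquad a_i''=\sigma_i\delta_i\,e^{-(2\pi n_i)^{2d}}/a_i'.$$

Write $x=(x_1,x')$ and extend expressions containing $\xi_i$ by zero outside $J_i$. Consider the maps

$$\begin{aligned}
P:\quad p(x)&\mathrel{+}=\sum_ia_i\,\phi_i(x_1)\,E_i(v),\\
Z:\quad z(x)&\mathrel{+}=\sum_ia_i'\,\hat\chi_1(\xi_i(x_1))\,\mathrm e\big(-\xi_i(x_1)p(x)/a_i\big),\\
W:\quad w(x)&\mathrel{+}=\sum_ia_i''\,\mathrm e(n_ix_1)\int_{J_i}\xi_i'(y)\,\hat\chi_1(\xi_i(y))\,\mathrm e\big(\xi_i(y)p(y,x')/a_i\big)\,z(y,x')\,dy.
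\end{aligned}$$

We check that their integrands are smooth. Every derivative of $\xi_i$ is a polynomial in $\xi_i$, and $\hat\chi_1$ is a Schwartz function, so the extensions by zero are smooth. For bounded $(v,p,z)$, the derivatives of order $k$ of the $i$th integrands are bounded respectively by

$$a_ie^{C_kN_i},\qquad a_i'a_i^{-k}e^{C_kN_i},\qquad a_i''a_i^{-k}e^{C_kN_i}.$$

There are at most $2^N$ terms per level, and $(2\pi n)^{2d}\ge N^2$. So all three series converge in $C^\infty$.

Hence $Z$ is a shear and $W$ is a sweep. For $d=1$, $P$ is a sweep too. For $d>1$, a sweep performs the integration in the first variable and can add the result to either $p$ or $\operatorname{Re}z$. Averaging in another variable is a linear sweep. Repeated use of Lemma C.1, alternating between these two components, shows that $P$ is admissible.

The admissible map $P^{-1}WP$ is $W$ with $p/a_i$ replaced by $p/a_i+E_i(v)$. Apply Lemma C.1 to this map and $Z$. The phases containing $p$ cancel, and the following map is admissible:

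$$w\mathrel{+}=\sum_ia_i''a_i'\,\mathrm e(n_ix_1)\int_{\mathbb R}\hat\chi_1(\xi)^2\,\mathrm e(\xi E_i(v))\,d\xi=H_1\Lambda(v), \tag{C.3}$$

where $H_\tau=\exp(-\tau(-\partial_{x_1}^2)^d)$.

Our system has three phases. It first runs $\partial_tw=-\vartheta'(-\partial_{x_1}^2)^dw$ for unit time, with the other components fixed. It then realizes (C.3). Finally it repeats the first phase with the opposite sign. In the last phase, with time counted from its start,

$$w(t)=H_{1-\vartheta(t)}\big(w_0+\Lambda(v)\big). \tag{C.4}$$

This proves (C.2).

**Step 3: verification of the assumptions.** For $\tau>0$, $H_\tau$ is convolution in $x_1$ with a periodized dilate of one Schwartz function. These operators are therefore uniformly bounded on $C^r$, and they are contractions on $L^2$. Together with C.1, Step 1 and (C.4), this gives the bounds in part 1. On each unit interval, a component either solves a linear equation that determines its Fourier coefficients, or is a time integral of known functions. This gives uniqueness.

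For part 2, truncate the Fourier series of each real component of $u(t)$ at degree $J\sim\varepsilon^{-1/r}$. Taylor approximation in the variable $k\cdot x$, followed by (F1), approximates each $\mathrm e(k\cdot x)$ within $c\varepsilon(2J+1)^{-d}$ in $C^r$ by $O(J)$ tanh neurons. Substituting these networks defines $\mathcal U^\varepsilon(u_0,t)$, of width $O(J^{d+1})$.

This network is linear in $u(t)$ and differs from the truncated series by at most $c\varepsilon\|u(t)\|_{L^2}$ in $C^r$. The three inequalities of Assumption 3.1 now follow from part 1. For fixed $\varepsilon$, all higher Sobolev norms are also bounded, as required in [9].

**Step 4: size estimate.** By (C.1) and Theorem 3.3, a root mean square error of at most $\delta_\nu/7$ at level $\nu$ requires size $ce^{n^d/64}-n^d$. For $\mathcal E_\infty$, take the largest $\nu$ with $\delta_\nu\ge7\varepsilon$, so that $n\ge c\varepsilon^{-1/r}$. For $\mathcal E_\mu$, take the largest $\nu$ with $\sqrt{\kappa_\nu}\,\delta_\nu\ge7\varepsilon$. This changes $n$ only by a power of $\ln(1/\varepsilon)$. ∎

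## D Additional material for Section 4.2

Here $d=1$ and all words $b\in\{0,1\}^n$ are used. At level $\nu$ put

$$q=2^n,\qquad\lambda_\nu=\frac{\delta_\nu}{2n},\qquad k_b=\sum_{j<n}b_j2^j\in\{0,\dots,q-1\}.$$

### D.1 Auxiliary results

The first lemma detects whether an input encodes a word. Define the disjoint bands $B_\nu=[\frac7{8n},\frac5{4n}]$, the plateaus $Q_{\nu j}=[\frac{j+1/4}n,\frac{j+3/4}n]$, and the sets of values taken by test inputs,

$$Z_\nu(y)=\Big\{\frac1n,\ \frac1n+\delta_\nu\phi(\{ny\})\Big\},\qquad Z(y)=\{0\}\cup\bigcup_\nu Z_\nu(y).$$

For $v\in K_r$ let $h_v(y)=\operatorname{dist}(v(y),Z(y))$ and $\bar h_v=\int_{\mathbb T}h_v$. Since $v$ and all test inputs are 1-Lipschitz, $h_v$ is 2-Lipschitz.

**Lemma D.1.** *There is $c_1\in(0,\frac18]$ with the following property. If $v\in K_r$ takes a value in $B_\nu$ and $\bar h_v<c_1\lambda_\nu$, then $\operatorname{dist}(v(y),Z_\nu(y))\le\delta_\nu/4$ for all $y$. In particular, there is a word $b$ with $|v-v_{\nu,b}|\le\delta_\nu/4$ on every $Q_{\nu j}$.*

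*Proof.* The endpoints of $B_\nu$ have distance at least $1/(8n)$ from every $Z(y)$. If $v$ reached an endpoint, then $|v'|\le1$ would give $\bar h_v\ge1/(128n^2)\ge\lambda_\nu/8$. So $v$ stays in $B_\nu$, where the nearest point of $Z(y)$ belongs to $Z_\nu(y)$.

On each cell, the rescaled function $V(y)=(v(\frac{j+y}n)-\frac1n)/\delta_\nu$ satisfies $\|V\|_{L^1(0,1)}\le2$ and $\|V^{(r)}\|_\infty\le1/c_0$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $r$ give $\|V'\|_\infty\le C$. Hence $h_v$ is $Cn\delta_\nu$-Lipschitz. A value $h_v(y)>\delta_\nu/4$ would force $\bar h_v\ge c\delta_\nu/n$, which is excluded for small $c_1$. The last claim follows because each plateau is connected. ∎

The second lemma provides the focusing. Let $D^\beta=\exp(\frac{i\beta}{4\pi q}\partial_x^2)$. This is the unitary operator that multiplies the $l$th Fourier coefficient by $\mathrm e(-\beta l^2/(2q))$. Expanding the square gives, for $k\in\mathbb Z$,

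$$D^\beta\big(\mathrm e(k\,\cdot)g\big)(x)=\mathrm e\Big(kx-\frac{\beta k^2}{2q}\Big)\,(D^\beta g)\Big(x-\frac{\beta k}q\Big). \tag{D.1}$$

**Lemma D.2.** *Let $\varphi=\sqrt q\,\mathbf 1_{[0,1/q)}$, $g_\nu=D^{-1}\varphi$ and $\Psi_b=\mathrm e(k_b\,\cdot)g_\nu$. Then $|\Psi_b|=1$ almost everywhere, and $D^1\Psi_b$ vanishes outside $[k_b/q,(k_b+1)/q)$.*

*Proof.* Since $q$ is even, the multiplier $\mathrm e(l^2/(2q))$ is $q$-periodic in $l$. It therefore equals $\sum_{j=0}^{q-1}a_j\mathrm e(-jl/q)$ for some coefficients $a_j$. Completing the square gives $a_j=\mathrm e(-j^2/(2q))a_0$, and Parseval's identity gives $|a_j|=q^{-1/2}$. Thus $g_\nu=\sum_ja_j\varphi(\cdot-j/q)$ has modulus one. The second claim is (D.1). ∎

### D.2 Proof of Theorem 4.3

**Step 1: construction.** Choose a hard table $(\sigma_b)$ at each level, and define the potential $V_\nu=\sigma_b$ on $[k_b/q,(k_b+1)/q)$.

Let $\chi_\nu(z)$ be the piecewise linear cutoff that equals 1 when $|z-\frac1n-\delta_\nu|\le\delta_\nu/4$ and vanishes when this quantity is at least $\delta_\nu/2$. Its support lies in $B_\nu$. Let $\zeta$ be a Lipschitz cutoff supported in $[\frac78,\frac54]$ and equal to 1 on $[\frac{31}{32},\frac{37}{32}]$. Put

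$$G(x,y,z)=\sum_\nu\sum_{j<n}\delta_\nu\,\mathbf 1_{Q_{\nu j}}(y)\,\chi_\nu(z)\,\{2^jx\},$$
$$f_\nu(x,u)=\zeta(nu_1)\,\big(c_1\lambda_\nu-|u_3|\big)_+\,\mathrm e(u_2/\lambda_\nu)\,g_\nu(x).$$

The function $G$ is 4-Lipschitz in $z$, because its terms have disjoint supports. The $f_\nu$ are Lipschitz in $u$ uniformly in $\nu$, because their amplitude is at most $\lambda_\nu$.

Let $T=3$. All schedules below are Gevrey functions with values in $[0,1]$. The function $\vartheta$ rises from 0 to 1 inside $(0,1)$, equals 1 on $[1,2]$, and returns to 0 inside $(2,3)$. Four further functions $\alpha,\beta,\gamma,\tau$ start at 0 and switch between 0 and 1 inside $(0,1)$, one at a time, in the order

$$\alpha\uparrow,\quad\beta\uparrow,\quad\gamma\uparrow,\quad\beta\downarrow,\quad\tau\uparrow,\quad\beta\uparrow,\quad\gamma\downarrow,\quad\beta\downarrow,\quad\alpha\downarrow.$$

These switches create the wave, focus it, apply the potential, defocus it, measure it, and then undo the first four operations. Level $\nu$ uses the time slot $[2-\frac1\nu,2-\frac1{\nu+1}]$. We set $\alpha_\nu(t)=\alpha((t-2+1/\nu)/\kappa_\nu)$, and define $\beta_\nu,\gamma_\nu,\tau_\nu$ likewise.

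With $u_4$ complex and the other components real, the system is

$$\begin{aligned}
\partial_tu_1&=\vartheta'\,\partial_xu_1,\\
\partial_tu_2&=\vartheta'\,G(x,x+\vartheta,u_1),\\
\partial_tu_3&=\vartheta'\operatorname{dist}(u_1,Z(x+\vartheta)),\\
\partial_tu_4&=\sum_\nu\Big(\frac{i\beta_\nu'}{4\pi q}\,\partial_x^2u_4+\kappa_\nu\alpha_\nu'\,f_\nu(x,u)+\kappa_\nu\gamma_\nu'\,V_\nu(x)\,u_4\Big),\\
\partial_tu_5&=\sum_\nu\kappa_\nu\tau_\nu'\,|u_4|.
\end{aligned}$$

The dispersion coefficient is smooth in $t$, since $q^{-1}\kappa_\nu^{-k}\to0$ for every $k$. The factors $\kappa_\nu\alpha_\nu'$, $\kappa_\nu\gamma_\nu'$ and $\kappa_\nu\tau_\nu'$ are uniformly bounded, and the slots do not overlap. Hence $F$ is uniformly Lipschitz in $u$, and $F(t,x,0)=0$. The linear part generates unitary operators. Picard iteration, Duhamel's formula and Grönwall's inequality prove part 1.

**Step 2: the exact solution.** For $v\in K_r$,

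$$u_1=v(x+\vartheta),\qquad u_2=\int_x^{x+\vartheta}G(x,y,v(y))\,dy,\qquad u_3=\int_x^{x+\vartheta}h_v(y)\,dy. \tag{D.2}$$

For $t\in[1,2]$ this gives $u_1=v$ and $u_3=\bar h_v$. Call level $\nu$ *active* if $v$ satisfies the hypotheses of Lemma D.1. At most one level is active, and $f_\nu$ vanishes along the solution, for $t\in[1,2]$, at every other level. If no level is active, then $u_4=u_5=0$.

Suppose level $\nu$ is active with word $b$, and let $\rho=c_1\lambda_\nu-\bar h_v$. Lemma D.1 gives $\zeta(nv)\equiv1$ and $\chi_\nu(v)=b_j$ on $Q_{\nu j}$. Therefore, for $t\in[1,2]$,

$$u_2=\lambda_\nu\sum_jb_j\{2^jx\},\qquad f_\nu(x,u)=\rho\,\Psi_b(x).$$

We claim that

$$u_4=a(t)\,D^{\beta_\nu(t)}\Psi_b\quad\text{with}\quad a=\kappa_\nu\rho\,\alpha_\nu\,e^{\kappa_\nu\sigma_b\gamma_\nu},\qquad u_5=\kappa_\nu^2\rho\,e^{\kappa_\nu\sigma_b}\,\tau_\nu. \tag{D.3}$$

There are three terms to check.

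- Where $\alpha_\nu'\ne0$, we have $\beta_\nu=\gamma_\nu=0$. This gives the source term.
- Where $\gamma_\nu'\ne0$, we have $\beta_\nu=1$. Lemma D.2 then gives $V_\nu u_4=\sigma_bu_4$.
- Where $\tau_\nu'\ne0$, we have $\alpha_\nu=\gamma_\nu=1$ and $\beta_\nu=0$. Hence $|u_4|=\kappa_\nu\rho e^{\kappa_\nu\sigma_b}$.

This proves (D.3). In every case $\mathcal G(v)=(v,0,0,0,\text{constant})$.

**Step 3: lower size estimate.** For $v=v_{\nu,b}$ we have $\bar h_v=0$. By (D.3), the last component of $\mathcal G(v)$ is an affine function of $\sigma_b$ with slope

$$\Delta_\nu=c_1\lambda_\nu\kappa_\nu^2(e^{\kappa_\nu}-1)\ge c\,n^{-r-1}\nu^{-6}.$$

By A.2 and Theorem 3.3, $\mathcal E_\mu\le c\,n^{-r-1}\nu^{-7}$ requires size at least $c2^{n/8}-n$. Taking the largest level allowed by $\varepsilon$ proves part 3.

**Step 4: an explicit approximate solution.** Define

$$\|w\|_*=\sup_t\big(\|w(t)\|_{L^2}+\|(\partial_t-\mathcal A)w(t)\|_{L^2}\big).$$

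Since $F$ is Lipschitz, $\|\mathcal L(\tilde u)\|_{L^2}\le C\|\tilde u-u\|_*$. Fix a small $\eta>0$ and let $J=\lceil\eta^{-4}\rceil$. We construct a smooth periodic $\tilde u$ with $\|\tilde u-u\|_*\le C\eta$.

A periodic function of bounded variation has Fourier coefficients $O(1/|l|)$. Its Fejér mean of degree $J$ therefore has $L^2$-error $O(J^{-1/2})$, and has no larger supremum norm. Define $\tilde u_1$ and $\tilde u_3$ by replacing $v$ and $h_v$ in (D.2) by their Fejér means. This costs $O(J^{-1/2})$ in $\|\cdot\|_*$.

Next write

$$u_2=\sum_{\nu,j}\{2^jx\}\int_x^{x+\vartheta}G_{\nu j}(y)\,dy,\qquad G_{\nu j}=\delta_\nu\mathbf 1_{Q_{\nu j}}\chi_\nu(v).$$

At each $y$ at most one $G_{\nu j}(y)$ is nonzero. Discarding all levels with $n>1/\eta$ therefore costs $O(\eta)$, and at most $2/\eta$ terms remain. The sawtooth $\{\cdot\}$ and the $G_{\nu j}$ are bounded by 1 and have uniformly bounded variation. Replacing them by their Fejér means defines $\tilde u_2$, at a total cost $O(\eta^{-1}J^{-1/2})=O(\eta)$.

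In (D.3) we have $|a|+|a'|+|u_5|+|\partial_tu_5|\le C\rho$. If no level is active, or the active level has $n>1/\eta$, we can therefore take $\tilde u_4=\tilde u_5=0$.

Otherwise $q\le2^{1/\eta}$ and $\kappa_\nu^{-1}\le2/\eta$. Keep $\tilde u_5=u_5$, and approximate $\varphi$ by

$$\tilde\varphi(x)=\frac{\sqrt q}{J^2}\sum_{j=0}^{J^2-1}\sum_{l\in\mathbb Z}J\exp\Big(-\pi J^2\big(q(x-l)-j/J^2\big)^2\Big).$$

This is a Riemann sum for the convolution of $\varphi$ with a periodized Gaussian of width $1/(qJ)$. Since $\|\varphi-\varphi(\cdot-y)\|_{L^2}\le\sqrt{2q|y|}$, the convolution error is $O(J^{-1/2})$. By Parseval's identity, the squared error of the Riemann sum is at most

$$\frac Cq\sum_{l\in\mathbb Z}\Big(\frac l{qJ^2}\Big)^2e^{-2\pi(l/(qJ))^2}\le\frac CJ.$$

Define $\tilde u_4$ by using $\tilde\varphi$ instead of $\varphi$ in the formula for $\Psi_b$ in (D.3). Then $\partial_t-\mathcal A$ acts on $\tilde u_4-u_4$ only through $a'(t)$. Unitarity of $D^\beta$ gives $\|\tilde u_4-u_4\|_*\le CJ^{-1/2}$.

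**Step 5: upper size estimate.** Put $\omega=J^{-2}+iq(\beta_\nu-1)$. By (D.1) and Poisson summation,

$$\tilde u_4=a(t)\,\mathrm e\Big(k_bx-\frac{\beta_\nu k_b^2}{2q}\Big)\frac{\sqrt q}{J^2}\,\omega^{-1/2}\sum_{j=0}^{J^2-1}\sum_{l\in\mathbb Z}\exp\Big(-\frac\pi\omega\big(q(x-l)-\beta_\nu k_b-j/J^2\big)^2\Big).$$

We have $\operatorname{Re}(1/\omega)\ge1/(2q^2J^2)$. On $[0,3]\times[0,1]$, a term with $|l|\ge4$ therefore has $C^2$-norm at most $(qJ|l|)^Ce^{-cl^2/J^2}$. Since $q\le2^{1/\eta}$, discarding the terms with $|l|>J^2$ changes $\tilde u_4$ by $O(\eta)$ in $C^2$.

Every component is now a formula covered by Lemma A.1 with $P=\eta^{-C}$. Indeed, the number of terms is polynomial in $1/\eta$, and all constants and intermediate values are at most $(2^{1/\eta}J)^C$. The schedules have arguments of size $O(1/\eta)$. For the root, $|\omega|\ge J^{-2}$ and $|\arg(e^{i\pi/4}\omega)|\le\pi/4$, and $1/\omega$ is the square of $\omega^{-1/2}$.

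We obtain a tanh network $u_\theta$ with $C\eta^{-C}$ neurons and $\|u_\theta-\tilde u\|_{C^2}\le C\eta$. The system has order two and $\tilde u$ is periodic, so

$$\mathcal J_v(u_\theta)+\sup_t\|u_\theta(t)-u(t)\|_{L^2}\le C\eta.$$

All constants are independent of $v\in K_r$. Taking $\eta=c\varepsilon$ proves part 2. ∎
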